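# The Optimal Number of Random Directions for Estimating a Smooth Convex Data Region in High Dimension

Claude

*Autonomous unpublished manuscript*

A data region in $\mathbb R^d$ can be estimated by projecting the sample on $k$ random directions, moving the minimum and maximum of each projection outward, and intersecting the resulting slabs. We determine how $k$ should be chosen. The sample is uniform on a smooth convex body with positive curvature, and the correction may depend on the body. The loss is the volume of the symmetric difference, and the sample size $n$ tends to infinity before $d$ does. For a ball, the optimal number is $k=\{(1+o(1))\,d/(4\log d)\}^{(d-1)/2}n^{(d-1)/(d+1)}$. The optimal loss is $(8\vartheta+o(1))d^{-2}\log d$ times that of the convex hull, where $\vartheta\approx0.968$. If all directions are used, no continuous correction brings this ratio below order $d^{-3/2}$. Thus omitting directions improves the corrected estimator by an unbounded factor. The order $d^{-2}\log d$ remains optimal when the principal curvatures lie within a fixed ratio of one another.

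KEYWORDS: data region, extreme-value theory, random projections, convex hull, high dimension

## 1. Introduction

A one-class classifier accepts a new input when it falls in the region occupied by the normal data. An inexpensive description of this region is the range of the training data along several directions. Watanabe and Watanabe (2007) proposed widening each range by a correction derived from extreme-value theory, and found the best correction for a single endpoint. Their procedure (P1) applies it along $k$ random directions, and their paper leaves the choice of $k$ open. Random projections were later used by Casale et al. (2014) to approximate the convex hull in one-class classification.

As $k$ increases, the uncorrected region shrinks to the convex hull of the sample. For a smooth convex region, the hull misses a volume of order $n^{-2/(d+1)}$ (Schütt, 1994). Ripley and Rasson (1977) and Baldin and Reiß (2016) proposed dilating the hull, and Brunel (2018) lists the performance of the dilated hull as an open question. In a related approximation problem, allowing a polytope to cross the boundary of a ball gains a factor of order $d$ (Ludwig et al., 2006; Kur, 2020).

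It is natural to regard a finite $k$ as a computational compromise, and to expect that more directions can only help once the correction is adjusted. We ask whether this is true, and show that it is false in high dimension. Table 1 gives the results for a ball. Here

$$\vartheta=\min_xE|G-x|\approx0.968,\qquad P(G\le x)=\exp(-e^{-x}).$$

**Table 1.** Average loss relative to the convex hull, for uniform samples from a ball, as $n\to\infty$ and then $d\to\infty$.

| Directions | Correction | Relative loss |
|---|---|---|
| all | none | $1$ |
| best number | none | $(2\vartheta+o(1))\,d^{-1}$ |
| all | any continuous one | at least $(\sqrt{8/\pi}-o(1))\,d^{-3/2}$ |
| any number | optimal for one endpoint | at least $d^{-7/4-o(1)}$ |
| best number | best | $(8\vartheta+o(1))\,d^{-2}\log d$ |

Section 2 describes the estimator and a limiting model for its boundary. Section 3 states the theorems on the average loss, and Section 4 optimizes the number of directions. Sections 5 and 6 contain the discussion and conclusion. The theorems are proved in the Appendix.

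## 2. Extreme Values of the Projections

Let $d\ge2$, $m=d-1$ and $\alpha=(d+1)/2$. We write $|\cdot|$ for volume, $B_m$ for the unit ball of $\mathbb R^m$, and $S^m$ for the unit sphere of $\mathbb R^d$. Let $K$ be a convex body with $C^2$ boundary and positive Gauss curvature. Denote by $\kappa(u)$ the curvature at the point $x(u)$ with outer normal $u$.

Let $X_1,\dots,X_n$ be independent and uniform on $K$, and put $M_n(u)=\max_i\langle X_i,u\rangle$. At distance $s$ from its right endpoint, the density of $\langle X_1,u\rangle$ is asymptotic to $A(u)s^{\alpha-1}$. This defines the scale $\sigma(u)$ of the maximum:

$$A(u)=\frac{2^{m/2}|B_m|}{|K|\sqrt{\kappa(u)}},\qquad \sigma(u)=\Big(\frac{\alpha}{A(u)}\Big)^{1/\alpha}.$$

Take independent uniform directions $u_1,\dots,u_k$, independent of the sample, with $k\sim\lambda n^{(d-1)/(d+1)}$. For a continuous function $c\ge0$ on $S^m$, define

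$$\hat K=\big\{x:\ \langle x,u\rangle\le M_n(u)+c(u)\sigma(u)n^{-1/\alpha}\ \text{ for } u=\pm u_1,\dots,\pm u_k\big\}.\tag{1}$$

The value $\lambda=\infty$ means that all $u\in S^m$ are used. Thus $(\lambda,c)=(\infty,0)$ gives the convex hull. The coefficient that minimizes the absolute error of one endpoint is $c=(\log2)^{1/\alpha}$ (Watanabe and Watanabe, 2007, Corollary 1).

Fix a ball $\Omega$ containing $K$ in its interior. The average loss is

$$\mathcal L_n(\lambda,c)=E\,|(K\triangle\hat K)\cap\Omega|.$$

To describe its limit, let $\nu$ be Lebesgue measure on $\mathbb R^{m+2}$, normalized so that a ball of squared radius $r$ has mass $r^\alpha$. Let $\Pi$ be a Poisson process with intensity $\nu$. For $w\in\mathbb R^m\subset\mathbb R^{m+2}$, put

$$Q(w)=\operatorname{dist}(w,\Pi)^2,\qquad F(w)=Q(w)-|w|^2=\min_{z\in\Pi}\big(|z|^2-2\langle z,w\rangle\big).$$

The function $F$ is concave, and $Q(w)^\alpha$ is standard exponential. For $b>0$, let $\Xi_b$ be an independent Poisson process on $\mathbb R^m$ with intensity $b^{-m/2}/|B_m|$. Put $\Xi_0=\mathbb R^m$ and

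$$D_b=\max_{w\in\Xi_b}F(w).$$

Here $\Pi$ represents the sample, $\Xi_b$ the directions, and $b$ their squared spacing. The variable $D_b$ is the depth of the uncorrected boundary below the true one. It decreases stochastically as $b$ increases.

For $b=0$ this is the paraboloid scaling limit of the convex hull (Calka et al., 2013). Its representation with two extra dimensions is that of a sectional Voronoi tessellation (Gusakova et al., 2024).

## 3. Average Loss of the Estimated Region

**Theorem 1.** Fix $d$, $K$, $c$ and $\lambda\in(0,\infty]$. Define $b(u)$ by

$$b(u)^{-m/2}=2\lambda\,(2\sigma(u))^{m/2}\sqrt{\kappa(u)}\,\frac{|B_m|}{|S^m|},\tag{2}$$

with $b(u)=0$ if $\lambda=\infty$. Then

$$\lim_{n\to\infty}n^{1/\alpha}\mathcal L_n(\lambda,c)=\int_{S^m}E|D_{b(u)}-c(u)|\,\frac{\sigma(u)}{\kappa(u)}\,du.$$

The remaining theorems concern $d\to\infty$. They hold along arbitrary sequences $b=b_d$ in the stated ranges, and hence uniformly in those ranges. Put

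$$\ell=\frac{\log d}{d},\qquad L=d^{1/\alpha}=1+(2+o(1))\ell,\qquad r_d(b)=\min_xE|D_b-x|.$$

Let $t_b$ be the solution of $E(Q(0)-t_b)_+^{m/2}=b^{m/2}$. It is continuous in $b$.

**Theorem 2.** Suppose that $b\ge\gamma\ell$, where $\gamma$ is fixed.

(i) If $\gamma>2$, then

$$t_b=L-(1+o(1))b,\qquad D_b=L-(1+o_P(1))b,\qquad r_d(b)\ge(2\vartheta-o(1))\frac bd.$$

(ii) If $\gamma>4$, then $m(D_b-t_b)/(2b)$ converges to $G$ in distribution. Moreover,

$$E|D_b-c_b|=(2\vartheta+o(1))\frac bd,\qquad\text{where } c_b=t_b-\frac{2b}{m}\log\log2 .$$

In this range the loss is proportional to $b$, so adding directions helps. The next theorem shows that the improvement stops at $b\approx4\ell$.

**Theorem 3.** For fixed $\gamma>0$,

$$\inf_{b\ge0}\ \inf_{x\ge L-\gamma\ell}E|D_b-x|\ \ge\ d^{-3/2-\gamma/8-o(1)}.$$

For the convex hull a sharper bound is available.

**Theorem 4.** We have $ED_0\to1$ and $r_d(0)\ge(\sqrt{8/\pi}-o(1))\,d^{-3/2}$.

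## 4. The Optimal Number of Directions

We compare the estimator with the convex hull through

$$\rho_K(\lambda,c)=\lim_{n\to\infty}\frac{\mathcal L_n(\lambda,c)}{\mathcal L_n(\infty,0)}.$$

By Theorems 1 and 4, this is a weighted average of $E|D_{b(u)}-c(u)|$, divided by $ED_0=1+o(1)$.

**Corollary 1.** Let $K$ be a ball. As $d\to\infty$, the following hold.

(a) $\inf_{\lambda,c}\rho_K=(8\vartheta+o(1))\,d^{-2}\log d$. Every sequence $(\lambda,c)$ attaining this value up to a factor $1+o(1)$ satisfies

$$\lambda^{2/(d-1)}\sim\frac{d}{4\log d}.$$

(b) $\inf_c\rho_K(\infty,c)\ge(\sqrt{8/\pi}-o(1))\,d^{-3/2}$.

(c) $\inf_\lambda\rho_K(\lambda,0)=(2\vartheta+o(1))/d$.

(d) $\inf_\lambda\rho_K\big(\lambda,(\log2)^{1/\alpha}\big)\ge d^{-7/4-o(1)}$.

(Proof of Corollary 1). We may take the unit ball. Then $b(u)=b$ is constant, $2\sigma\to1$, and eq. (2) gives $b\lambda^{2/m}\to1$.

(a) Fix $\eta\in(0,1)$. Theorem 2(ii), with $b=(4+\eta)\ell$ and $c=c_b>0$, gives the upper bound as $\eta\downarrow0$. If $b\ge(4-\eta)\ell$, Theorem 2(i) gives $r_d(b)\ge(2\vartheta-o(1))b/d$.

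Suppose that $b<(4-\eta)\ell$. For $x\ge L-(4-\eta/2)\ell$, Theorem 3 gives

$$E|D_b-x|\ge d^{-2+\eta/16-o(1)}.$$

For smaller $x$, note that $D_b$ stochastically dominates $D_{(4-\eta)\ell}=L-(4-\eta+o_P(1))\ell$. Hence $E|D_b-x|\ge(\eta/2-o(1))\ell$. Both bounds are of larger order than $\ell/d$. Therefore

$$\inf_{b\ge0}r_d(b)=(8\vartheta+o(1))\,\ell/d,\tag{3}$$

and every asymptotic minimizer satisfies $b\sim4\ell$.

(b) This follows from Theorem 4.

(c) By continuity and Theorem 2(i), $c_b=0$ for some $b=1+o(1)$. Theorem 2(ii) then gives the upper bound. For $b\ge1-\eta$, the lower bound follows from Theorem 2(i). For $b<1-\eta$, the variable $D_b$ dominates $D_{1-\eta}=\eta+o_P(1)$.

(d) We have $(\log2)^{1/\alpha}=L-(2+o(1))\ell$. Apply Theorem 3 and let $\gamma\downarrow2$. (Q.E.D.)

**Corollary 2.** The lower bounds on the loss in (a), (b) and (d) hold uniformly over all bodies $K$ of Section 2. Fix $v\ge1$. If all principal curvatures of $K$ lie in an interval $[\kappa_0,v\kappa_0]$, then

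$$\inf_{\lambda,c}\rho_K\le(8\vartheta v^2+o(1))\,d^{-2}\log d .$$

(Proof of Corollary 2). The three lower bounds hold for the integrand at each $u$, by eq. (3) and Theorems 3 and 4.

By eq. (2), $b(u)$ is proportional to $\kappa(u)^{-2d/(d^2-1)}$. Hence $\max b/\min b\le v^2$. Choose $\lambda$ so that $\min b=(4+\eta)\ell$, and take $c(u)=c_{b(u)}$. This function is continuous, and it is positive for large $d$. Apply Theorem 2(ii) and let $\eta\downarrow0$. (Q.E.D.)

## 5. Discussion

The threshold $4\ell$ has a geometric explanation. At a given boundary point, many directions compete to give the active constraint. Each corresponds to an empty ball centered at a point $w$ with $|w|^2\approx b$. Two typical centers are nearly orthogonal, and the common part of their balls has mass roughly $d\,e^{-db/4}$. When this mass is small, the randomness of the sample averages out over the competitors. Only the randomness of the directions remains, on the scale $b/d$. For $b<4\ell$ the balls overlap, and the fluctuations of the sample return.

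The correction in eq. (1) uses the local parameters of $K$, as the optimal one-dimensional correction does. The proof of Theorem 1 is unchanged if $c\sigma$ is replaced by a uniformly bounded, nonnegative estimate that converges to it uniformly in probability. We do not construct such estimates here. Apart from an event of exponentially small probability, a dilation of the hull by $1+\theta n^{-1/\alpha}$ about a fixed interior point has this form, for fixed $\theta\ge0$. Hence bound (b) also applies to such dilations.

Our results concern the family (1) at a fixed body. They do not conflict with the minimax lower bound over all convex bodies of Kur et al. (2019). Other estimators can use higher smoothness to obtain faster rates in $n$ (Mammen and Tsybakov, 1995).

Three questions remain open:

- We have only lower bounds when $b<4\ell$, including the case of the corrected hull.
- We have not shown that finitely many directions are best in small dimensions such as $d=2$.
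- We have not treated the case in which $n$ and $d$ grow together.

## 6. Conclusion

The number of random directions acts as a regularization parameter. For a ball, with $n\to\infty$ and then $d\to\infty$, we found its optimal value on the exponential scale and the leading constant of the optimal loss. For this body, and for smooth bodies with comparable principal curvatures, finitely many directions improve on every continuously corrected hull by a factor of order at least $\sqrt d/\log d$.

## Appendix

We use three standard facts.

**(F1)** Let $f$ be a bounded function of the points, in a bounded set, of a Poisson process with intensity $\mu\nu$. Let $\nabla_zf$ be the change in $f$ when a point is added at $z$. Then (Last and Penrose, 2017, Chapters 18 and 19)

$$\frac{d}{d\mu}Ef=\int E\nabla_zf\,d\nu,\qquad \operatorname{Var}f\ge\mu\int(E\nabla_zf)^2d\nu .$$

**(F2)** Among subsets of a sphere with given measure, caps have the smallest geodesic neighborhoods. On the unit sphere of $\mathbb R^m$, the cap $\{\omega_1\ge q\}$, $q\ge0$, has normalized measure at most $e^{-mq^2/2}$ (see Ledoux, 2001).

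**(F3)** Marginals of log-concave functions are log-concave.

### Proof of Theorem 1.

In this proof, constants may depend on all the fixed quantities. Put $\sigma_n=\sigma(u)n^{-1/\alpha}$ and $x_n=x(u)-t\sigma_nu$. The pair $(u,t)$ parametrizes $\Omega\setminus K$ and a fixed inner neighborhood of $\partial K$. The volume element is $\sigma_n\kappa(u)^{-1}dt\,du$, times a bounded factor that tends to 1.

We first dominate the probability of an error. A ball of fixed radius rolls freely inside $K$. So a point of $K$ at distance $\tau$ from $\partial K$ is the apex of $2^d$ orthants, each of probability at least $C^{-1}\tau^\alpha$. If all of them contain sample points, the point lies in the hull, and hence in $\hat K$. Thus

$$P(x_n\notin\hat K)\le2^d\exp(-t^\alpha/C)\qquad(t>0),$$

and points outside the inner neighborhood contribute an exponentially small amount.

For $t<-C$, the point $x_n$ is excluded by every direction within angle $C^{-1}(|t|\sigma_n)^{1/2}$ of $u$. Therefore $P(x_n\in\hat K)\le\exp(-|t|^{m/2}/C)$.

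Now fix $(u,t)$. Let $H$ be the second fundamental form at $x(u)$. Write points, and directions $v$ with $\langle v,u\rangle>0$, as

$$x(u)+\sqrt{2\sigma_n}\,H^{-1/2}y-\zeta\sigma_nu,\qquad v\propto u+\sqrt{2\sigma_n}\,H^{1/2}w,$$

where $y,w\in u^\perp$. In these coordinates $K$ lies in $\{\zeta\ge|y|^2/C\}$ and converges locally to $\{\zeta\ge|y|^2\}$.

The sample converges to a homogeneous Poisson process on the latter set. By the choice of $\sigma$, the limit gives mass $r^\alpha$ to $\{\zeta\le r\}$. It is therefore the image of $\Pi$ under $z\mapsto(y,|z|^2)$, where $y$ is the projection of $z$ on $\mathbb R^m$. By eq. (2), the directions converge to $\Xi_{b(u)}$. The direction $w$ excludes $x_n$ exactly when

$$\min_i\big(\zeta_i-2\langle y_i,w\rangle\big)>t+c_n(w),$$

where $c_n\ge0$ and $c_n\to c(u)$ locally uniformly.

Take $R$ large. With probability arbitrarily close to 1, each orthant of the $y$-space contains a sample point with $|t|\le\zeta\le R$ and with all coordinates of $y$ at least 1 in absolute value. On this event, no direction with $|w|\ge R$ or $\langle v,u\rangle\le0$ excludes $x_n$. For $|w|\le R$, points with sufficiently large $\zeta$ do not attain the minimum, because

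$$\zeta-2\langle y,w\rangle\ge\zeta-CR\sqrt\zeta .$$

The problem is thus reduced to a compact set, and the same reduction applies to the limit. It follows that

$$P(x_n\notin\hat K)\to P(D_{b(u)}-c(u)>t)$$

at each continuity point $t$. Dominated convergence completes the proof. (Q.E.D.)

### Proof of Theorem 2.

Define

$$V(t)=\frac{|\{w:F(w)>t\}|}{|B_m|},$$

$$W(t)=EV(t)=\int_0^\infty\frac m2s^{m/2-1}e^{-(t+s)_+^\alpha}ds=E(Q(0)-t)_+^{m/2}.$$

Both functions are log-concave by (F3), and

$$P(D_b\le t\mid\Pi)=\exp\big(-V(t)\,b^{-m/2}\big).\tag{4}$$

*Step 1: the mean.* Let $T$ be standard exponential, $g\ge\ell$ and $\theta\in\{1,2\}$. Concavity gives $(\theta T)^{1/\alpha}\le L+\theta LT/(\alpha d)$. Hence, for large $d$,

$$E\big((\theta T)^{1/\alpha}-L+g\big)_+^{m/2}\le g^{m/2}\,E\exp\Big(\frac{\theta LT}{\log d}\Big)\le2g^{m/2}.\tag{5}$$

On the other hand, the event $T\ge d/\sqrt{\log d}$ has probability $e^{-o(m)}$, and on it $T^{1/\alpha}\ge L-o(\ell)$. Thus, uniformly in $g\ge\ell$,

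$$W(L-g)=g^{m/2}e^{o(m)}.\tag{6}$$

*Step 2: comparison of $V$ with its mean.* Fix $\gamma>2$. We claim that there are $q,\eta>0$ with the following property. Put $\delta=e^{-q^2m/8}$ and $Y=V(t)/W(t)+\delta$. For large $d$ and all $t=L-g$ with $g\ge\gamma\ell$,

$$E(Y-1-\log Y)\le\varepsilon_d,\tag{7}$$

where $\varepsilon_d=d^{1-\eta}$. If $\gamma>4$, we may take $\varepsilon_d=d^{-\eta}$.

We add the constraints one at a time, as in the analysis of the perceptron (Talagrand, 2011). Fix $s>0$, put $N=(t+s)_+^\alpha$, and suppose first that $N\le q^2m/8$. Then $s\le g$. For $|w|^2=s$, the ball

$$B_w=\{z:|z|^2-2\langle z,w\rangle\le t\}$$

has mass $N$. Give the Poisson process intensity $\mu\nu$, where $0\le\mu\le1$. Let $\mathcal A$ be the set of $w$ on the sphere $|w|^2=s$ whose balls contain no point. Let $Z$ be $e^{\mu N}$ times the normalized measure of $\mathcal A$.

Denote by $p(z)$ the fraction of $w\in\mathcal A$ with $z\in B_w$, so that $\int p\,d\nu=N$. With $\theta=Z/(Z+\delta)$, (F1) gives

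$$\frac d{d\mu}E[-\log(Z+\delta)]=E\int\big[-\log(1-\theta p)-\theta p\big]d\nu .$$

If $\theta p\le1/2$, the integrand is at most $(\theta p)^2$. It is always at most $\log(1+Z/\delta)\le m$. So, for any fixed integer $j\ge2$, it is at most

$$(\theta p)^2+m(2\theta p)^j .$$

If $Z<\delta^2$, then $\theta\le\delta$, and the integral is $O(m^2\delta)$.

If $Z\ge\delta^2$, then $\mathcal A$ has measure at least $\delta^3$. Take $w_1,\dots,w_j$ independent and uniform in $\mathcal A$. By (F2), a given pair has inner product greater than $qs$ with probability at most $\delta^4/\delta^3=\delta$. If no pair does, their average $\bar w$ satisfies $|\bar w|^2\le s(1/j+q)$. Averaging the inequalities that define the balls gives $\bigcap_iB_{w_i}\subset B_{\bar w}$. Consequently,

$$\int p^jd\nu\le\big(t+s(1/j+q)\big)_+^\alpha+j^2\delta N\le d^{\,1-(1-1/j-q)\gamma/2+o(1)}.$$

The last step uses $s\le g$ and $(L-x)_+^\alpha\le d\,e^{-\alpha x/L}$. The same bound holds with $2$ in place of $j$.

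Let $Z_s$ denote $Z$ at $\mu=1$. Integrating over $\mu$, we obtain

$$E[-\log(Z_s+\delta)]\le d^{\,1-(1/2-q)\gamma/2+o(1)}+d^{\,2-(1-1/j-q)\gamma/2+o(1)}.$$

For small $q$ and large $j$, both exponents are less than 1. If $\gamma>4$, both can be made negative.

Now $V(t)/W(t)=\int Z_s\,\pi(ds)$, where $\pi$ is the probability measure proportional to $s^{m/2-1}e^{-N}ds$. On the set $\{N>q^2m/8\}$ we have $e^{-N}\le e^{-q^2m/16}e^{-N/2}$. By eq. (5) with $\theta=2$ and eq. (6), this set has $\pi$-measure at most $e^{-q^2m/16+o(m)}$. On it we use $-\log(Z_s+\delta)\le m$. Jensen's inequality and $EY=1+\delta$ prove eq. (7).

If $V(t)/W(t)\le e^{-y}$, then $Y\le2\max(e^{-y},\delta)$. Hence eq. (7) implies

$$P\big(V(t)/W(t)\le e^{-y}\big)\le\frac{8\varepsilon_d}{\min(y,\,q^2m/8)}\qquad(y\ge2).\tag{8}$$

*Step 3: proof of (i).* By eqs. (6) and (8) and Markov's inequality, the concave functions

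$$y\mapsto\frac2m\log\frac{V(L-by)}{b^{m/2}}$$

converge in probability to $\log y$ for every $y>2/\gamma$. By concavity, their difference quotients on intervals shrinking to 1 converge in probability to 1.

With probability tending to 1, there is therefore a level $\tau=L-(1+o_P(1))b$, determined by $\Pi$, with $V(\tau)=b^{m/2}$. For each fixed $x$,

$$V(\tau+2bx/m)\,b^{-m/2}\to e^{-x}$$

in probability. The same argument for $W$ gives $t_b=L-(1+o(1))b$ and

$$W(t_b+2bx/m)\,b^{-m/2}\to e^{-x}.\tag{9}$$

By eq. (4), the conditional distribution function of $m(D_b-\tau)/(2b)$ converges in probability to that of $G$. This gives the location of $D_b$. A variable with distribution function $\Phi$ has mean absolute deviation $\int\min(\Phi,1-\Phi)$ about its median. Applying this conditionally on $\Pi$ and using Fatou's lemma gives the bound on $r_d(b)$.

*Step 4: proof of (ii).* When $\gamma>4$, eq. (7) shows that $V/W\to1$ in probability at the levels in eq. (9). Convergence in distribution follows from eq. (4). Since the median of $G$ is $-\log\log2$, it remains to control the tails.

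For $x\ge1$ and large $d$, eq. (9) and log-concavity give

$$P(D_b>t_b+2bx/m)\le W(t_b+2bx/m)\,b^{-m/2}\le e^{-x/2}.$$

For the lower tail, eq. (6) gives $W(t_b-10b)\,b^{-m/2}=11^{m/2}e^{o(m)}\ge e^m$. By log-concavity,

$$W(t_b-2bx/m)\,b^{-m/2}\ge e^{x/5}\qquad(0\le x\le5m).$$

Eqs. (4) and (8) now yield

$$P(D_b\le t_b-2bx/m)\le\exp(-e^{x/10})+\frac{Cd^{-\eta}}{x}\qquad(20\le x\le5m).$$

The integral of the last term over this range tends to 0.

Finally, let $w_1$ be the point of $\Xi_b$ nearest to the origin. Then $D_b\ge Q(w_1)-|w_1|^2$, and $P(|w_1|^2>by)=\exp(-y^{m/2})$. Since $t_b\le L$ for large $d$,

$$\begin{aligned}E(t_b-10b-D_b)_+&\le E(L-8b-Q(0))_++E(|w_1|^2-2b)_+\\&\le Ld\,e^{-8\alpha b/L}+b\int_2^\infty e^{-y^{m/2}}dy=o(b/m).\end{aligned}$$

These three bounds give convergence of the absolute moments. (Q.E.D.)

### Proof of Theorem 3.

We bound the probability of a short interval by perturbing the intensity. A general form of this idea is given by Chatterjee (2019). It suffices to show that

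$$P(t<D_b\le t+h)\le o(1)+h\,d^{\,3/2+\gamma/8+o(1)},\tag{10}$$

uniformly in $b\ge0$, $t\ge L-\gamma\ell$ and $0<h\le d^{-3/2}$. Indeed, we then apply eq. (10), with a slightly larger $\gamma$, to an interval centered at $x$.

*Step 1: the relevant directions.* Put $L_1=(d\log^2d)^{1/\alpha}=L+o(\ell)$. Let $\mathcal G$ be the event that $Q(w)<L_1$ whenever $|w|^2\le L_1$.

This ball has a $1/d$-net with at most $(Cd)^m$ points. If $\mathcal G$ fails, a ball of radius $\sqrt{L_1}-1/d$ about one of them contains no point of $\Pi$. That ball has mass at least $d\log^2d/4$. Hence $P(\mathcal G)\to1$.

On $\mathcal G$, we have $F<0$ on the sphere $|w|^2=L_1$. Since $F$ is concave and $F(0)\ge0$, also $F<0$ outside this sphere. Therefore $F(w)>t$ implies $|w|^2<L_1-t$. This proves eq. (10) for $t\ge L_1$. Otherwise put

$$s=L_1-t\le(\gamma+o(1))\ell .$$

Condition on the directions. Let $\mathcal S$ be the set of $w\in\Xi_b$ with $|w|^2\le s$ and $F(w)>t$, and let $\mathcal E=\{\mathcal S\ne\emptyset\}$. On $\mathcal E$, adding a point $z$ destroys this event exactly when

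$$z\in\mathcal C:=\bigcap_{w\in\mathcal S}B_w,\qquad B_w=\{z:|z|^2-2\langle z,w\rangle\le t\}.$$

*Step 2: a geometric inequality.* Let $\mathcal B=\{z:|z|^2\le L_1\}$. We claim that, for every nonempty $\mathcal S\subset\{|w|^2\le s\}$,

$$\nu(\mathcal C)\le d^{\,\gamma/8+o(1)}\,\nu(\mathcal C\cap\mathcal B).\tag{11}$$

Let $p(r)$ be the fraction of the sphere $|z|^2=r$ that lies in $\mathcal C$. The set $\mathcal C$ is convex and contains 0. Hence $p$ is nonincreasing, and

$$\nu(\mathcal C\cap\mathcal B)\ge L_1^\alpha\,p(L_1).$$

On the unit sphere of $\mathbb R^{m+2}$, define the 1-Lipschitz function $f(\omega)=\inf_{w\in\mathcal S}\langle\omega,w\rangle/\sqrt s$. Then $p(r)$ is the measure of $\{f\ge\varphi(r)\}$, where

$$\varphi(r)=\frac{r-t}{2\sqrt{rs}}.$$

Let $\Psi(\theta)$ be the measure of the cap of latitude at least $\theta$. The latitude has density proportional to $\cos^m\theta$. By log-concavity,

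$$-\Psi'(\theta)/\Psi(\theta)\ge m\tan\theta\ge m\theta\qquad(0\le\theta<\pi/2).$$

Suppose that $r\ge L_1$ and $p(r)=\Psi(\theta)>0$. The set $\{f\ge\varphi(r)\}$ lies in a cap of latitude $\arcsin\varphi(r)$, so $\theta\ge\varphi(r)$. By (F2),

$$p(L_1)\ge\Psi\big(\theta-\varphi(r)+\varphi(L_1)\big).$$

Integrating the bound on $\Psi'/\Psi$, we obtain

$$p(r)\le p(L_1)\exp\Big(-\frac m2\big(\varphi(r)^2-\varphi(L_1)^2\big)\Big).$$

Only $r\le(\sqrt{L_1}+\sqrt s)^2=1+o(1)$ can contribute. For $L_1\le r$ in this range,

$$(\varphi^2)'(r)=\frac{(r-t)(r+t)}{4r^2s}\ge(1-o(1))\frac{r-t}{2s}.$$

Write $r=L_1+y$. For some $\beta=(1-o(1))d/2$ it follows that

$$\begin{aligned}\nu(\mathcal C\setminus\mathcal B)&=\int_{L_1}^\infty\alpha r^{\alpha-1}p(r)\,dr\\&\le L_1^\alpha p(L_1)\,\alpha\int_0^\infty\exp\Big(\alpha y-\frac{\beta y}2-\frac{\beta y^2}{4s}\Big)dy\\&\le L_1^\alpha p(L_1)\,\alpha\sqrt{4\pi s/\beta}\;e^{(1+o(1))ds/8}.\end{aligned}$$

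Since $ds\le(\gamma+o(1))\log d$, eq. (11) follows.

*Step 3: changing the intensity.* Let $P_\mu$ refer to point intensity $\mu\nu$, where $\mu\ge1$. Put $I(z)=P_\mu(\mathcal E,\ z\in\mathcal C)$. By (F1),

$$-\frac d{d\mu}P_\mu(\mathcal E)=\int I\,d\nu,\qquad\int I^2d\nu\le\frac14 .$$

Eq. (11) and the Cauchy–Schwarz inequality give

$$\int I\,d\nu\le d^{\,\gamma/8+o(1)}\int_{\mathcal B}I\,d\nu\le d^{\,\gamma/8+o(1)}L_1^{\alpha/2}=d^{\,1/2+\gamma/8+o(1)}.$$

This bound is uniform in the directions, so we may average over them.

Finally, contract space by the factor $(1+h/t)^{-1/2}$. The level $t+h$ becomes $t$, and the intensity of the points is multiplied by

$$\mu=(1+h/t)^\alpha\le1+2dh .$$

The intensity of the directions also increases, which can only increase $D_b$. Hence $P(D_b>t+h)\ge P_\mu(\mathcal E)$. By Step 1, $P(D_b>t)\le P_1(\mathcal E)+o(1)$. Subtracting these inequalities proves eq. (10). (Q.E.D.)

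### Proof of Theorem 4.

The argument is a Gamma-type identity of the kind studied by Møller and Zuyev (1996). The orthant argument in the proof of Theorem 1 shows that $F$ attains its maximum. Almost surely, the maximizer $w$ is unique and exactly $d=m+1$ points of $\Pi$ are active there. Their projections on $\mathbb R^m$ contain 0 in the interior of their convex hull.

Conversely, a $d$-tuple whose projections have this property determines $(w,t)$ through

$$|z_i|^2-2\langle z_i,w\rangle=t\qquad(1\le i\le d).$$

It is the active tuple exactly when the ball with center $w$ and squared radius $R=t+|w|^2$ contains no other point. In that case $D_0=t$.

By the Mecke formula, the law of the active tuple is $e^{-R^\alpha}\nu^{\otimes d}/d!$, restricted to such tuples. A dilation that multiplies $R^\alpha$ by $a$ multiplies $\nu^{\otimes d}$ by $a^d$ and leaves $t/R$ unchanged. Therefore

$$D_0=RU,$$

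where $R^\alpha$ has the Gamma distribution with shape $d$, and $U\in(0,1]$ is independent of $R$.

We have $ER\to1$ and $ED_0\ge EQ(0)=\Gamma(1+1/\alpha)\to1$. Hence $EU\to1$ and $ED_0\to1$. Conditioning on $U$ gives

$$r_d(0)\ge EU\cdot\min_xE|R-x| .$$

By the central limit theorem, $\alpha\sqrt d\,(R-L)$ converges to a standard normal variable. Fatou's lemma, used as in the proof of Theorem 2, yields

$$\min_xE|R-x|\ge\frac{\sqrt{2/\pi}-o(1)}{\alpha\sqrt d}.$$

Since $\alpha\sim d/2$, this is the required bound. (Q.E.D.)
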